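# Residence times in Gaussian fluctuating landscapes with an arbitrary spectrum of relaxation times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy-tailed residence times in animal behavior have been explained by a barrier that varies too slowly to move during any one residence. Internal states, however, relax on many timescales, including those being measured. Here we remove this adiabatic assumption for Arrhenius hopping over a barrier that is the sum of an arbitrary frozen part and any finite number of independent Ornstein–Uhlenbeck modes. We derive a formula for the residence time density $f(t)$ that holds at all times, with bounds whose constants do not depend on the number, strengths or timescales of the modes. The barrier height $\log t$ of the adiabatic theory is replaced by a quenched free energy, and $t^{-2}$ acquires an explicit prefactor built from the largest running average of the variance per octave. When the frozen part has a flat distribution, this determines $f$ up to absolute constants. In that case the inverse-square law holds precisely when the variance per octave is bounded, and no spectrum gives a power law shallower than $t^{-3/2}$. The main step is a bound on free-energy fluctuations that holds for every convex covariance.

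## I. Introduction

The time an organism spends in one behavioral state is often broadly distributed, with a density close to $t^{-2}$ in systems as different as flagellar motors and marine predators [1,2]. One reading is that this exponent is selected for efficient search [3]. Another is that it results from a fluctuating barrier between states [4,5].

Costa, Sridhar, Wyart and Vergassola [5] supported the second reading with recordings of worms and fish, and gave it a general form. Measure the barrier $b$ in units of the noise level, and time in units of the inverse attempt frequency. If $b$ has density $p$ and stays constant during each residence, their result is, to dominant order,

$$f(t)\sim t^{-2}\,p(\log t). \tag{1}$$

A flat $p$ gives the exponent $-2$, and $p(b)=e^{-\alpha b}$ gives $-2-\alpha$.

The premise of this picture is that behavior is modulated on a continuum of timescales. Yet Eq. (1) requires every source of modulation to be slower than the residence itself. Ref. [5] leaves the opposite situation open. It reports shallower tails in simulations with a faster mode, and suggests that an exponent $-1$ may appear. The difficulty is that a residence ends during a rare dip of the barrier, and modes on all timescales contribute to such dips.

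Here we treat this problem for hidden modes with linear overdamped dynamics, coupled linearly to the barrier. We first state the law that replaces Eq. (1) for an arbitrary spectrum. We then use it to find when the exponent $-2$ survives, which other exponents occur, and how residence times relate to correlations. Complete proofs are in the Appendices.

## II. A landscape driven by many hidden modes

### A. The model

Let $X$ be a sum of finitely many independent, centered, stationary Ornstein–Uhlenbeck processes, with covariance

$$C(t)=\sum_i\sigma_i^2e^{-|t|/\tau_i},\qquad \sigma_i,\tau_i>0 .$$

Any centered linear observable of overdamped equilibrium dynamics in a confining quadratic potential has this form. Given $X$ and a frozen barrier $b$, transitions form a Poisson process with rate

$$\omega(t)=e^{X(t)-b}.$$

The frozen barrier is independent of $X$ and is distributed according to a measure $p$. It represents individuality and non-ergodic modes.

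The number of residences with duration in $dt$ that begin per unit time is $f(t)\,dt$, where

$$f(t)=\int p(db)\;\mathbb E\Big[\omega(0)\,\omega(t)\,e^{-\int_0^t\omega(u)du}\Big]. \tag{2}$$

Dividing by the mean rate, when it is finite, gives a probability density. We allow any $\sigma$-finite $p$. This includes the scale-free cases $db$ and $e^{-\alpha b}db$, for which Eq. (2) is the monotone limit of its truncations. Setting $X=0$ gives the adiabatic integral of Ref. [5].

### B. Three quantities summarize the spectrum

The first is the quenched free energy

$$F(t)=\mathbb E\log Z_t,\qquad Z_t=\int_0^te^{X(u)}du .$$

It satisfies $F(t)-\log t\to0$ as $t\to0$.

The second is the density $p_t$, the convolution of $p$ with a centered Gaussian of variance $C(t)$. It describes the part of the barrier that is still frozen at time $t$.

The third is built from the variance per octave, $a(t)=C(t/2)-C(t)$. We take its largest running average over the octaves just below $t$:

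$$q(t)=\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}a(2^{-j}t)=\sup_{k\ge1}\frac{C(2^{-k}t)-C(t)}{k},\qquad D(t)=\sqrt{1+q(t)} . \tag{3}$$

Throughout, $c$ and $K$ are positive absolute constants that may change from line to line, and $x\asymp y$ means $cy\le x\le Ky$.

## III. Heavy tails beyond the adiabatic limit

### A. A residence time law for every spectrum

**Theorem 1.** *In the model of Sec. II, for every set of modes and every $t>0$, there are a number $A(t)$ and a random variable $\eta_t$, neither depending on $p$, such that for every $p$*

$$f(t)=\frac{A(t)}{t^{2}}\;\mathbb E\,p_t\big(F(t)+D(t)\,\eta_t\big). \tag{4}$$

*They satisfy*

$$A(t)\asymp D(t),\qquad tF'(t)\asymp D(t),\qquad \mathbb E\,e^{-\lambda\eta_t}\le Ke^{K\lambda^2}\ \text{ for all }\lambda\ge-c . \tag{5}$$

The last bound says that $\eta_t$ is of order one, with uniformly exponential tails. Residences of length $t$ therefore sample slow barriers in a window centered at $F(t)$, rather than at $\log t$. The single function $D(t)$ bounds the width of this window, sets the speed at which it moves with $\log t$, and gives the excess of $f$ over the inverse-square law.

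### B. Free-energy fluctuations set the amplitude

For flat $p$, Eq. (2) reduces to $f=-F''$. Estimates of $F$ up to constants do not determine this derivative, because $F$ can be far larger than its increment over one octave. That increment is the gain from choosing the better of two neighboring intervals, so it is governed by the fluctuations of $\log Z_t$. We control these on a ring.

**Theorem 2.** *Place $N\ge2$ equally spaced sites, with $N$ a power of two, on a circle of length one with arc distance $d$. Let $\gamma$ be convex and nonincreasing on $[0,\frac12]$, with $\gamma(\frac12)=0$. Suppose that, for some $Q>0$, $\gamma(2^{-k-1})\le Qk$ for all integers $k\ge1$. Then the centered Gaussian field $Y$ with covariance $\gamma(d(u,v))$ satisfies*

$$\operatorname{Var}\Big(\log\sum_ue^{Y_u}\Big)\le KQ .$$

The proof (Appendix C) considers how often two distant peaks of $Y$ nearly tie. If ties are frequent, resampling the fast modes near one peak changes little, since another peak takes over. If ties are rare, the slow modes carry little information about where the highest peak lies, and their effect averages out. We split the spectrum at the scale where one situation gives way to the other.

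## IV. Consequences for exponents and correlations

### A. When is the exponent $-2$?

A flat $p$ corresponds to the strong-modulation limit $T_s\to\infty$ of Ref. [5]. Only increments of $X$ matter in this case, so we may also allow countably many modes with $\sum_i\sigma_i^2/\tau_i<\infty$, summing $a(t)$ mode by mode.

**Corollary 3.** *If $p(db)=db$, then for all $t>0$*

$$f(t)\asymp t^{-2}\sqrt{1+q(t)} . \tag{6}$$

*In particular $t^2f(t)\ge c$, and for every $0<T\le\infty$*

$$\sup_{t<T}t^2f(t)\asymp\Big(1+\sup_{t<T}a(t)\Big)^{1/2}.$$

*Moreover, for all $t>0$ and $s\ge1$,*

$$\frac{c\,s^{-2}}{\sqrt{1+\log s}}\le\frac{f(st)}{f(t)}\le K s^{-3/2}. \tag{7}$$

Thus $t^2f(t)$ stays between two positive constants if and only if the variance per octave is bounded. The total variance of the moving modes may be infinite.

The range of exponents in Eq. (7) is sharp. The spectrum $\tau_i=2^i$, $\sigma_i^2=2^{2Hi}$, $i\ge0$, with $0\le H<\frac12$, gives $f(t)\asymp t^{-2+H}$ for $t\ge1$, with constants depending on $H$.

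Equation (6) also shows that a mode keeps acting long after it has relaxed. For a single mode and $t\ge\tau$,

$$t^2f(t)\asymp1+\frac{\sigma}{\sqrt{1+\log(t/\tau)}} .$$

A strong mode therefore cannot be averaged out until $\log(t/\tau)$ is of order $\sigma^2$.

### B. Modulation of finite strength, and correlations

Let $x=\pm1$ flip at each transition. Its correlation function, with the same weighting as Eq. (2), is $C_x(t)=\int p(db)\,\mathbb E\,e^{-2\int_0^t\omega}$.

**Corollary 4.** *Let $p(db)=e^{-\alpha b}db$ with $\alpha>0$. Whenever $\alpha D(t)\le B$, we have, with constants depending only on $B$,*

$$f(t)\asymp\frac{D(t)}{t^2}\,e^{-\alpha F(t)+\alpha^2C(t)/2},\qquad \frac{t^2f(t)}{C_x(t)}\asymp\alpha D(t).$$

The first formula extends the law $t^{-2-\alpha}$. The second extends the prediction of Ref. [5] that the exponents of $f$ and $C_x$ differ by two. It also expresses $\alpha D(t)$, up to constants, through two behavioral observables.

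### C. A single ergodic mode

Theorem 1 also applies when nothing frozen is random.

**Corollary 5.** *Take one mode with $\sigma\ge1$, and a fixed barrier $b$ with $|b-\log\tau|\le\sigma$. For $\tau e^{-2\sigma}\le t\le\tau$,*

$$f(t)\asymp\sigma^{-1}t^{-2}+\tau^{-1/2}t^{-3/2}.$$

The adiabatic law thus ends at $t\approx\tau/\sigma^2$, well before the relaxation time when $\sigma$ is large. With linear coupling, the shallower regime that follows has exponent $-3/2$ rather than $-1$.

## V. Discussion

Within the Gaussian model, slowness is not needed for the inverse-square law. For a flat frozen distribution, what matters is that no octave of timescales carries a large variance. Unbounded variance per octave makes the tail heavier, but no spectrum produces a power law beyond $t^{-3/2}$.

The closest models are those of Tu and Grinstein [4], who drive a two-state motor with a Gaussian signal, and of Costa *et al.* [5]. Splitting barrier noise into slow and fast parts is an established approximation in the theory of fluctuating rates [6,7]. Equation (4) makes such a splitting exact at each $t$ and controls the fast part.

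The identity $F'(t)=\mathbb E[e^{X(0)}/Z_t]$ is due to Molchan [8]. He used self-similarity to obtain $F'(t)\sim\mathrm{const}\cdot t^{H-1}$ for fractional Brownian motion, and the exponents $-2+H$ above, including the Brownian value $-3/2$, are the counterparts of his. Aurzada, Guillotin-Plantard and Pène [9] obtained related persistence bounds for processes with stationary increments. Their lower bounds require the expected maximum to grow by a fixed factor from one scale to the next. Theorem 1 needs no regularity or growth condition on the spectrum, and it concerns the density itself.

The proof borrows several ideas. Relating the growth of a maximum to its fluctuations goes back to Dekking and Host [10]. The ring field is a version of the modified branching random walk of Bramson and Zeitouni [11], who proved tightness of the maximum for constant variance per octave. The hypercontractive method of Talagrand and Chatterjee [12,13], developed for stationary processes by Tanguy [14], covers general covariances. However, for constant variance per octave its bound grows with the number of octaves, and we use it only on an intermediate range of scales. Our lower bound is an anti-concentration argument in the spirit of Ref. [15]. Finally, $q$ is the initial slope of the concave envelope of the variance profile, the envelope familiar from generalized random energy models [16].

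Three limitations remain. We take the Arrhenius rate as the model, as is appropriate when the modes are slower than relaxation within a well, and do not derive it from Langevin dynamics. The moving modes are Gaussian, reversible and linearly coupled, so the quadratic coupling simulated in Ref. [5] is covered only when frozen. And the constants, although absolute, are not evaluated.

## Appendix A: Methods

We use the following known results. In (G1), (G4) and (G5), $h$ is a function of a finite-dimensional standard Gaussian vector.

**(G1)** For smooth Lipschitz $h$, the Poincaré inequality gives $\operatorname{Var}h\le\mathbb E|\nabla h|^2$. The semigroup formula for the variance and hypercontractivity give $\operatorname{Var}h\le\sum_i\int_0^1\|\partial_ih\|_{1+\rho}^2\,d\rho$ [13].

**(G2)** Let $M$ be a square-integrable function of independent groups of variables, and let $M^B$ be its value after group $B$ is resampled. The Efron–Stein inequality [17] states that
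$$\operatorname{Var}M\le\sum_B\mathbb E\operatorname{Var}(M\mid\text{all groups but }B)=\sum_B\mathbb E(M-M^B)_+^2 .$$

**(G3)** Marginals of log-concave functions are log-concave [18]. A real random variable $M$ with log-concave density satisfies $\mathbb E\exp\big(c|M-\mathbb EM|/\sqrt{\operatorname{Var}M}\big)\le2$ [19].

**(G4)** If $h$ is convex with all exponential moments finite, then $\lambda\mapsto\lambda^{-1}\log\mathbb Ee^{\lambda h}$, extended by $\mathbb Eh$ at zero, is convex on $\mathbb R$. This is Theorem 1 of Chen [20].

**(G5)** Gaussian isoperimetry [17] and the co-area formula give, for smooth $h\ge0$,
$$\mathbb E|\nabla h|\ge\int_0^\infty U\big(\mathbb P(h>z)\big)\,dz,$$
where $U\ge0$ and $U(s)\ge cs\sqrt{\log(1/s)}$ for $s\le\frac12$.

For a centered Gaussian field $R$, write $v_R(u,v)=\mathbb E(R_u-R_v)^2$.

**(G6)** If $v_Y\le v_{Y'}$, then $\mathbb E\log\int e^Y\le\mathbb E\log\int e^{Y'}$ (Sudakov–Fernique interpolation [21]).

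**(G7)** On an interval or circle of length $\ell$, suppose $v_R\le\theta\min(1,d/r)$, where $d$ is the distance and $r\le\ell/2$. Dudley's bound [17] gives $\mathbb E\max R\le K\sqrt{\theta\log(\ell/r)}$.

**(G8)** Let $Y=R+R'$ with $R$ and $R'$ independent. Let $\langle\cdot\rangle$ average over independent points $u,v$ drawn from the Gibbs measure proportional to $e^Yd\mu$, for a fixed finite measure $\mu$. Gaussian integration by parts gives
$$\mathbb E\langle v_R(u,v)\rangle=2\,\mathbb E\langle R_u\rangle\le2\,\mathbb E\max R .$$

We also use Pólya's criterion: a continuous even function that is convex on $[0,\infty)$ and tends to zero is a covariance.

All continuum fields below have continuous paths, piecewise in one case. The logarithms of the Riemann sums of $\int e^Y$ converge almost surely and are dominated by a constant plus $\max|Y|$, which has all exponential moments. Statements about their moments and exponential moments therefore pass from sums to integrals. The same domination justifies differentiating under expectations.

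## Appendix B: A primer on residence times and free energies

Write $f_\alpha$ for Eq. (2) with $p(db)=e^{-\alpha b}db$, where $\alpha>-1$. Integrating over $b$ gives

$$f_\alpha(t)=\Gamma(2+\alpha)\,\mathbb E\big[e^{X(0)+X(t)}Z_t^{-2-\alpha}\big]=-S_\alpha'(t),$$

where

$$S_\alpha(t)=\Gamma(1+\alpha)\,\mathbb E\big[e^{X(0)}Z_t^{-1-\alpha}\big]=\Gamma(1+\alpha)\,\mathbb E\big[e^{X(t)}Z_t^{-1-\alpha}\big].$$

The last equality is time reversal. In particular $S_0=F'$ and $f_0=-F''$, so $F$ is increasing and concave.

The vector of modes is a reversible Markov process. For fixed $b$, the expectation in Eq. (2) is the inner product $(\omega,P_t\omega)$ in $L^2$ of its stationary law, where $P_t$ is the semigroup killed at rate $\omega$. This is a self-adjoint contraction semigroup, so the inner product is nonincreasing in $t$. Hence $f_\alpha$ is nonincreasing, and $S_\alpha(s)\ge(t-s)f_\alpha(t)$ for $s\le t$. Integrating over $s\in[t/2,t]$ gives

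$$t^2f_\alpha(t)\le8\,\Gamma(1+\alpha)\;\mathbb E\int_{\log Z_{t/2}}^{\log Z_t}e^{-\alpha y}\,dy. \tag{B1}$$

We also need the regularity of $q$. For $t\le t'$ and $j=\lceil\log_2(t'/t)\rceil$,

$$q(t)\le(1+j)\,q(t'),\qquad q(t')\le4\,(t'/t)\,q(t). \tag{B2}$$

The first bound follows from $C(2^{-k}t)-C(t)\le C(2^{-k-j}t')-C(t')\le(k+j)q(t')$. For the second, convexity gives $C(t)-C(2t)\le2a(t)$. Thus $C(2^{1-k}t)-C(2t)\le(k+1)q(t)$, and so $q(2t)\le2q(t)$. Combining this with the first bound, $q(t')\le2q(2^jt)\le2^{j+1}q(t)$.

## Appendix C: Free-energy fluctuations on a ring

We prove Theorem 2. Put

$$L=\log\sum_ue^{Y_u},\qquad \pi_u=e^{Y_u-L},\qquad x_k=\mathbb E\big\langle\mathbf 1\{d(u,v)\ge2^{-k}\}\big\rangle .$$

The number $x_k$ measures the frequency of distant ties, and is nondecreasing in $k$.

By convexity, on the grid we can write $\gamma(d)=\sum_rw_r(1-d/r)_+$ with $w_r\ge0$, where the *range* $r$ runs over $\frac1N,\frac2N,\dots,\frac12$. We may therefore take

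$$Y_u=\sum_r\sqrt{\frac{w_r}{Nr}}\sum_{i\in u+[0,r)}g_{r,i},$$

with independent standard Gaussians $g_{r,i}$ indexed by ranges and sites. Since $1-2^{-k-1}/r>\frac12$ for $r>2^{-k}$,

$$V_k:=\sum_{r>2^{-k}}w_r\le2Qk. \tag{C1}$$

### 1. Frequent ties suppress the short ranges

**Lemma C1.** *For $m\ge2$, $\ \mathbb E\operatorname{Var}(L\mid g_{r,i}:r>2^{-m})\le4/x_{m-1}^2$.*

*Proof.* We may assume $2^{-m}\ge1/N$, since otherwise the left side vanishes. Let $G_u$ be independent standard Gumbel variables, and let $M=\max_u(Y_u+G_u)$ be attained at $u^*$. Given $Y$, the variable $M-L$ is standard Gumbel and $u^*$ has law $\pi$. It therefore suffices to bound the conditional variance of $M$.

Put $\delta=2^{1-m}$, and define the gap
$$\Delta=M-\max_{v:\,d(v,u^*)\ge\delta}(Y_v+G_v).$$
By rotation invariance, for $s\ge0$,

$$\mathbb P(\Delta>s)=N\,\mathbb E\,\frac{e^{Y_0}}{\sum_v\exp\big(Y_v+s\mathbf 1\{d(v,0)\ge\delta\}\big)} .$$

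The integrand is jointly log-concave in $(s,g)$, so the right side is log-concave in $s$ by (G3). At $s=0$ it has value $1$ and derivative $-x_{m-1}$. Hence $\mathbb P(\Delta>s)\le e^{-x_{m-1}s}$ and $\mathbb E\Delta^2\le2/x_{m-1}^2$.

Cut the ring into $2^m$ equal blocks. Associate with a block $B$ the variables $G_i$ and $g_{r,i}$ with $i\in B$ and $r\le2^{-m}$. Resampling them changes $Y_u+G_u$ only on the union $B^+$ of $B$ and the preceding block, whose diameter is less than $\delta$. Thus $(M-M^B)_+\le\Delta\,\mathbf 1\{u^*\in B^+\}$. Each site lies in two of the sets $B^+$, so (G2) gives the bound $2\mathbb E\Delta^2$. ∎

### 2. A moment bound for log-concave densities

**Lemma C2.** *Let $h>0$ be a smooth log-concave function of a standard Gaussian vector, with $\log h$ Lipschitz and $\mathbb Eh=1$. Then $\log\mathbb Eh^2\le K\big(1+(\mathbb E|\nabla h|)^2\big)$.*

*Proof.* Let $I=\mathbb E[h\log h]$. By (G4) applied to $-\log h$, the function $s^{-1}\log\mathbb Eh^s$ is concave for $s>0$. At $s=1$ it has value $0$ and slope $I$, so $\mathbb Eh^s\le e^{s(s-1)I}$. In particular $\log\mathbb Eh^2\le2I$, and we may assume $I\ge8$.

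With $y=e^{I/4}$, we have $\mathbb E\min(h,y)\le\sqrt y\;\mathbb E\sqrt h\le e^{-I/8}<\frac12$. Hence $\mathbb E(h-y)_+\ge\frac12$. Since $\mathbb P(h>z)\le1/y$ for $z\ge y$, (G5) gives
$$\mathbb E|\nabla h|\ge c\sqrt{\log y}\;\mathbb E(h-y)_+\ge c\sqrt I .\qquad∎$$

### 3. Rare ties prevent the long ranges from locating the peak

Fix $k\ge1$. Let $Y^{(k)}$ be the part of $Y$ with ranges $r>2^{-k}$, and put
$$\kappa=\sum_{r>2^{-k}}\frac{w_r}r\le2^kV_k .$$
Write the covariance of $Y^{(k)}$ as $\sum_ns_ne^{2\pi in(u-v)}$, with $-N/2<n\le N/2$. Its Fourier components with different $|n|$ are independent stationary fields. The Fejér formula gives

$$s_n=\sum_{r>2^{-k}}\frac{w_r\sin^2(\pi nr)}{N^2r\sin^2(\pi n/N)}\le\sum_{r>2^{-k}}w_r\min\Big(r,\frac1{4rn^2}\Big),$$

with $s_0=\sum_{r>2^{-k}}w_rr$.

Let band $0$ consist of $|n|\le1$, and band $j\ge1$ of $2^{j-1}<|n|\le2^j$. The ranges in $(2^{-i},2^{1-i}]$ have total weight at most $2Qi$ by (C1). Summing over $i$,

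$$\max_{n\in\text{band }j}s_n\le KQ2^{-j}\sum_{i\ge1}i\,2^{-|i-j|}\le KQ(j+1)2^{-j}, \tag{C2}$$

$$\sum_{|n|\le2^j}s_n\le V_j+3\cdot2^j\sum_{i>j}2^{1-i}V_i\le KQ(j+1). \tag{C3}$$

We also have $s_n\le\kappa/(4n^2)$. For an integer $J\ge1$, let $R^{\le J}$ and $R^{>J}$ be the parts of $Y^{(k)}$ with $|n|\le J$ and $|n|>J$. Then

$$v_{R^{\le J}}\le2\pi^2\kappa Jd^2,\qquad \operatorname{Var}R^{>J}_u\le\frac{\kappa}{2J}. \tag{C4}$$

Let $\mathcal G_j$ be generated by bands $0,\dots,j$, and set
$$h_j=N\,\mathbb E[\pi_0\mid\mathcal G_j],\qquad \chi_j=\mathbb Eh_j^2 .$$

**Lemma C3.** *There is an absolute $\varepsilon>0$ such that, if $x_{5k}\le\varepsilon/\sqrt Q$, then $\chi_j\le K2^{j/4}$ for $0\le j\le2k$.*

*Proof.* We first bound the contribution of nearby pairs. Put $\delta=2^{-5k}$, $J=2^{5k-5}$ and $R=R^{>J}$. We have $v_{Y^{(k)}}\le2\kappa d$, with equality for $d\le\delta$. By (C4), $v_R\ge\kappa d$ for $d\le\delta$, and $v_R\le64\kappa\delta\min(1,d/\delta)$ everywhere. Now (G7) and (G8) give

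$$\sqrt\kappa\;\mathbb E\big\langle d\,\mathbf 1\{d<\delta\}\big\rangle\le K\sqrt{\delta k}. \tag{C5}$$

Write the sum of bands $0,\dots,j$ at site $u$ as $\varphi_u\cdot z$, with $z$ a standard Gaussian vector. Since $\log\pi_0$ is concave in $Y$, (G3) shows that $h_j$ is log-concave in $z$. Moreover $\mathbb Eh_j=1$, and

$$\nabla h_j=N\,\mathbb E\Big[\pi_0\sum_v\pi_v(\varphi_0-\varphi_v)\,\Big|\,z\Big].$$

Thus $\log h_j$ is Lipschitz, and rotation invariance gives $\mathbb E|\nabla h_j|\le\mathbb E\langle|\varphi_u-\varphi_v|\rangle$.

For pairs with $d\ge\delta$ use (C3), and for the other pairs use (C4) and (C5). This yields

$$\mathbb E|\nabla h_j|\le K\sqrt{Q(j+1)}\,x_{5k}+K\sqrt{2^j\delta k}\le K\varepsilon\sqrt{j+1}+K .$$

Lemma C2 gives $\log\chi_j\le K+K\varepsilon^2(j+1)$, with $K$ independent of $\varepsilon$. Choose $\varepsilon$ so that $K\varepsilon^2\le\frac14\log2$. ∎

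### 4. Combining the scales

If $x_5>\varepsilon/\sqrt Q$, the Poincaré inequality and Lemma C1 give $\operatorname{Var}L\le V_6+4/x_5^2\le KQ$, and we are done.

Otherwise let $k$ be the largest integer with $x_{5k}\le\varepsilon/\sqrt Q$. If there is no largest one, take any $k$ with $2^{-k}<1/N$. Put $m=5k+6$, and split $Y$ into four independent parts:

- *low*: bands $0,\dots,2k$ of $Y^{(k)}$;
- *high*: the rest of $Y^{(k)}$;
- *middle*: ranges $2^{-m}<r\le2^{-k}$;
- *short*: ranges $r\le2^{-m}$.

The law of total variance and (G2) give

$$\begin{aligned}\operatorname{Var}L\le{}&\operatorname{Var}\mathbb E[L\mid\text{low}]+\mathbb E\operatorname{Var}\big(\mathbb E[L\mid\text{low, middle}]\,\big|\,\text{low}\big)\\&+\mathbb E\operatorname{Var}(L\mid\text{all but high})+\mathbb E\operatorname{Var}(L\mid\text{all but short}).\end{aligned}$$

*The low part.* Reveal the bands in order, and apply the Poincaré inequality to $\mathbb E[L\mid\mathcal G_j]$ in the variables of band $j$. The squared gradient is the covariance form of that band, evaluated at the vector $(\mathbb E[\pi_u\mid\mathcal G_j])_u$. The nonzero eigenvalues of this form are among the $Ns_n$ with $n$ in the band. Band $j$ therefore contributes at most $\chi_j\max_{n\in\text{band }j}s_n$. By (C2) and Lemma C3, the first term is at most
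$$KQ\sum_{j\ge0}(j+1)2^{-3j/4}\le KQ .$$

*The middle part.* The derivative of $\mathbb E[L\mid\text{low, middle}]$ with respect to $g_{r,i}$ is $\sqrt{w_r/(Nr)}\,H$. Here $H\in[0,1]$ is the conditional mean of the Gibbs mass of an arc of $Nr$ sites. The variable $P=\mathbb E[H\mid\text{low}]$ satisfies $\mathbb EP=r$ and $\mathbb EP^2\le r^2\chi_{2k}$.

Put $\theta=(1-\rho)/(1+\rho)$. Conditionally on the low part, $\|H\|_{1+\rho}^2\le P^{1+\theta}$. Hölder's inequality and Lemma C3 give
$$\mathbb EP^{1+\theta}\le r\,(r\chi_{2k})^\theta\le Kr\,2^{-k\theta/2}.$$
Apply the second inequality of (G1) conditionally, and sum over the $N$ sites and the middle ranges. The second term is at most
$$KV_m\int_0^12^{-k(1-\rho)/4}d\rho\le KV_m/k\le KQ .$$

*The high part.* By the Poincaré inequality and (C4), the third term is at most $\kappa\,4^{-k}\le2Qk2^{-k}\le KQ$.

*The short part.* If $k$ is maximal, then $x_{m-1}>\varepsilon/\sqrt Q$, and Lemma C1 bounds the fourth term by $4Q/\varepsilon^2$. In the other case there are no short ranges.

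This proves Theorem 2. ∎

### 5. Exponential tails

The variable $M=\max_u(Y_u+G_u)$ has density
$$y\mapsto\mathbb E\big[e^{L-y}\exp(-e^{L-y})\big]=N\,\mathbb E\exp\Big(Y_0-y-\sum_ve^{Y_v-y}\Big),$$
which is log-concave by (G3). Its variance is $\operatorname{Var}L+\pi^2/6$, and $\mathbb E[M-\mathbb EM\mid Y]=L-\mathbb EL$. Theorem 2, (G3) and Jensen's inequality give

$$\mathbb E\exp\Big(c\,\frac{L-\mathbb EL}{\sqrt{1+Q}}\Big)\le2. \tag{C6}$$

## Appendix D: Growth and concentration of the free energy

In this appendix and the next, $q=q(t)$ and $D=D(t)$.

### 1. Upper bound on the growth

Consider the centered Gaussian field with covariance $C(d)-C(\ell/2)$ on a circle of length $\ell$. Let $L^\circ_\ell$ be the logarithm of the integral of its exponential. Theorem 2 and Eq. (C6) apply to $L_\ell^\circ$ with $Q=q(\ell/2)$. Arc distance is at most linear distance, so (G6) gives

$$\mathbb EL^\circ_\ell\le F(\ell). \tag{D1}$$

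Cut $[0,2t]$ into four pieces of length $t/2$. On piece $i$, replace $X$ by half of an independent ring field of length $t$, plus an independent centered Gaussian constant $\zeta_i$ of variance $C(t/2)-C(2t)\le3q$.

Increment variances within a piece are unchanged. Between pieces they become $2(C(0)-C(2t))$, which is at least their original value. By (G6),

$$F(2t)\le\log4+\mathbb E\max_{i\le4}(L^\circ_{t,i}+\zeta_i)\le\log4+\mathbb EL^\circ_t+2\sqrt{\operatorname{Var}L_t^\circ+3q}.$$

Theorem 2, (B2) and (D1) now give

$$F(2t)-F(t)\le KD. \tag{D2}$$

By concavity and (B2), $tF'(t)\le2\big(F(t)-F(t/2)\big)\le KD$.

### 2. Lower bound on the growth

Since $C$ is bounded, the supremum in Eq. (3) is attained at some $k$. Put $r=2^{-k}t$. Let $C_1$ equal $C$ on $[r,\infty)$, and equal the tangent to $C$ at $r$ on $[0,r]$. Both $C_1$ and $C-C_1$ satisfy Pólya's criterion. We may therefore write $X=R+R'$ with independent parts, where $R$ has covariance $C_1$.

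By convexity,
$$C_1(0)-C_1(r)\le2\big(C(r/2)-C(r)\big)\le2(k+1)q,\qquad C(t)-C(3t)\le4q .$$
Thus $v_R\le Kkq\min(1,d/r)$ on $[0,3t]$, and (G7) gives $\mathbb E\max_{[0,3t]}R\le Kk\sqrt q$. On the other hand, $v_R\ge2kq$ for $d\ge t$.

Define
$$Z'=\int_{2t}^{3t}e^X,\qquad G(y)=\mathbb E\log(Z_t+e^yZ')-F(t),\qquad w=\frac{e^yZ'}{Z_t+e^yZ'} .$$
Then $G\ge0$, $G'(0)=\frac12$ by reflection, and $G''=\mathbb E[w(1-w)]$.

Apply (G8) to the measure with weight $1$ on $[0,t]$ and weight $e^y$ on $[2t,3t]$. Two points fall in different intervals with probability $2w(1-w)$, so $4kq\,G''(y)\le Kk\sqrt q$. Hence $G''\le K_0/\sqrt q$ everywhere, with $K_0$ absolute.

Taylor's formula at $y=\sqrt q/(2K_0)$ gives
$$0\le G(-y)\le G(0)-\frac{\sqrt q}{8K_0}.$$
Also $G(0)\ge\log2$, because $Z_t+Z'\ge2\sqrt{Z_tZ'}$. By concavity, $2tF'(t)\ge F(3t)-F(t)\ge G(0)\ge cD$. Together with the upper bound,

$$tF'(t)\asymp D(t). \tag{D3}$$

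### 3. Concentration

By Pólya's criterion, $(C(\cdot)-C(t))_+$ is a covariance. On $[0,t]$ we may therefore write

$$X=\xi+Y^t, \tag{D4}$$

where $\xi$ is a centered Gaussian constant of variance $C(t)$, and $Y^t$ is independent of $\xi$ with covariance $C(u-v)-C(t)$. Define

$$W_t=\frac{\log\int_0^te^{Y^t}-F(t)}{D},\qquad W'_t=\frac{\log\int_0^{t/2}e^{Y^t}-F(t)}{D}.$$

The field $Y^t$ has the law of one half of the ring field of length $2t$. In that coupling, $\log\int_0^te^{Y^t}\le L^\circ_{2t}$. By (D1) and (D2), $\mathbb EL^\circ_{2t}\le F(t)+KD$. So (C6) gives $\mathbb Ee^{c_1W_t}\le K$ for an absolute $c_1\in(0,1]$.

Since $\mathbb EW_t=0$, (G4) shows that $\lambda^{-2}\log\mathbb Ee^{\lambda W_t}$ is nondecreasing on $\mathbb R\setminus\{0\}$. Hence $\mathbb Ee^{\lambda W_t}\le e^{K\lambda^2}$ for all $\lambda\le c_1$.

Next, $DW'_t$ has the law of $D(t/2)W_{t/2}+F(t/2)-F(t)$ plus an independent centered Gaussian of variance $a(t)\le q$. Using $D(t/2)\le\sqrt2\,D$ and (D2), we conclude that

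$$\mathbb Ee^{-\lambda W_t}+\mathbb Ee^{-\lambda W'_t}\le Ke^{K\lambda^2}\qquad\text{for all }\lambda\ge-c_1/2. \tag{D5}$$

## Appendix E: Residence time density for an arbitrary spectrum

We prove Theorem 1. Let $k_t(b)$ be the expectation in Eq. (2) with $X$ replaced by $Y^t$. By (D4), the constant $\xi$ can be absorbed into the frozen barrier, so

$$f(t)=\int p_t(b)\,k_t(b)\,db. \tag{E1}$$

Set $A(t)=t^2\int k_t=t^2f_0(t)$. Draw $b$ from the probability density proportional to $k_t$, and put $\eta_t=(b-F(t))/D$. Then (E1) is Eq. (4). The estimate on $F'$ is (D3), so it remains to bound $A(t)$ and $\eta_t$.

*Upper bound.* Let $\lambda\ge-c_1/4$ and $\alpha=\lambda/D$. By (E1),
$$f_\alpha(t)=e^{\alpha^2C(t)/2-\alpha F(t)}\,t^{-2}A(t)\,\mathbb Ee^{-\lambda\eta_t}.$$
By (D4), the same exponential factor comes out of the right side of (B1). Cancelling it,

$$A(t)\,\mathbb Ee^{-\lambda\eta_t}\le8\,\Gamma(1+\alpha)\,D\;\mathbb E\int_{W_t'}^{W_t}e^{-\lambda z}dz .$$

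The integral is at most $(W_t-W'_t)(e^{-\lambda W_t}+e^{-\lambda W'_t})$, and $\Gamma(1+\alpha)\le Ke^{\lambda^2}$. The Cauchy–Schwarz inequality and (D5) give

$$A(t)\,\mathbb Ee^{-\lambda\eta_t}\le KD\,e^{K\lambda^2}. \tag{E2}$$

Taking $\lambda=0$ yields $A(t)\le KD$.

*Lower bound.* Since $f_0=-F''$ is nonincreasing, (D3) and (B2) give, for $s>1$,

$$(s-1)\,t^2f_0(t)\ge tF'(t)-tF'(st)\ge\big(c-Ks^{-1/2}\big)D .$$

A sufficiently large absolute $s$ gives $A(t)\ge cD$. Dividing (E2) by $A(t)$ proves the bound on $\eta_t$. ∎

## Appendix F: Exponents and correlation functions

*Corollary 3.* For flat $p$ we have $p_t=1$, so Theorem 1 gives Eq. (6) for finitely many modes. For countably many, use
$$f(t)=\mathbb E\Big[e^{X(t)-X(0)}\Big(\int_0^te^{X(u)-X(0)}du\Big)^{-2}\Big].$$
The modes beyond the $n$-th have increment variance at most $2|u-v|\sum_{i>n}\sigma_i^2/\tau_i$. By (G7) and Gaussian concentration, the partial sums of $X-X(0)$ converge uniformly on $[0,t]$ in probability, and their suprema have uniformly bounded exponential moments. So $f(t)$ converges, while $q(t)$ converges monotonically. Equations (6) and (B2) pass to the limit.

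The formula for the supremum follows from $a(t)\le q(t)\le\sup_{s\le t}a(s)$. Equation (7) follows from (B2).

*Corollary 4.* Here $p_t(y)=e^{-\alpha y+\alpha^2C(t)/2}$. By Eq. (5) and Jensen's inequality, $\mathbb Ee^{-\alpha D\eta_t}$ lies between $e^{-KB}$ and $Ke^{KB^2}$. This gives the first formula. Integrating over $b$ and using (D4),
$$C_x(t)=2^{-\alpha}\,\Gamma(\alpha)\,e^{-\alpha F(t)+\alpha^2C(t)/2}\;\mathbb Ee^{-\alpha DW_t}.$$
The last expectation lies between $1$ and $Ke^{KB^2}$, by Jensen's inequality and (D5). Since $\alpha\le B$, the factor $2^{-\alpha}\Gamma(\alpha)$ is comparable to $1/\alpha$. The second formula follows.

*Corollary 5.* For $t\le\tau$ we have $C(t)\asymp\sigma^2$ and $q(t)\asymp\sigma^2t/\tau$, so $D(t)\le K\sigma$. Jensen's inequality and (G7) give $\log t\le F(t)\le\log t+K\sigma$. Hence $|F(t)-b|\le K\sigma$ in the stated range.

The Gaussian density $p_t$ is at most $K/\sigma$ everywhere. At $F(t)+D(t)\eta_t$ it is at least $c/\sigma$ on the event $|\eta_t|\le K$, which has probability at least $\frac12$. Therefore $f(t)\asymp D(t)/(\sigma t^2)$, which is the claim. ∎
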